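\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}

\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Exact Recovery of Polychoric Correlation from Contaminated Survey Tables\\
Using Trimmed Divergence Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust estimators of the polychoric correlation behave differently under concordant and discordant contamination, and current advice is to choose among them according to the expected pattern. We show that for large classes of patterns a single estimator removes the asymptotic bias altogether, at every contamination level $\varepsilon<1$. With fixed thresholds, two distinct multiples of $K\times K$ polychoric tables agree in at most $4K-2$ cells. The correlation is therefore identified when any unknown set of fewer than $K^2/2-2K+1$ cells receives arbitrary extra mass. With unknown thresholds it is identified under contamination of $(1/2-o(1))K^2$ cells, even when a fixed number of classes of random responders contaminate every cell. The fraction $1/2$ is optimal in both cases. For five-point scales, any one $2\times2$ corner block can be removed without knowing the corner or the thresholds, whereas a pair of opposite blocks cannot. For fixed thresholds and for corner blocks, a cell-trimmed Hellinger estimator based on Horvitz--Thompson frequencies attains the minimax rate, which depends on the contaminating mass outside the best admissible pattern. A refitted version is asymptotically as accurate as if the contaminated cells were known.
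\end{abstract}

\noindent\textit{Keywords}: polychoric correlation, contamination, identifiability, Hellinger distance, survey weights, minimax rate.

\section{Introduction}

The polychoric correlation is the correlation of a latent Gaussian pair that is observed only through a table of ordered responses \citep{Olsson1979}. In surveys, part of that table comes from respondents who do not follow the model. Acquiescence fills a concordant corner, careless answers to a reverse-keyed item fill a discordant corner, and straightlining fills a diagonal.

\citet{Welz2026} introduced the E-estimator to limit the resulting bias. \citet{Wei2026} developed minimum Hellinger distance and negative exponential disparity estimators (MHDE and MNEDE) for survey-weighted tables. No estimator wins throughout their simulations. Penalized MHDE does best under concordant contamination with standard marginals, while MNEDE and the E-estimator do best under discordant contamination. They accordingly advise choosing the method by the expected pattern, and they note that under fixed contamination the limit is only a pseudo-true parameter. This leaves two questions open. Does the conflict between the two geometries belong to the problem, or only to these estimators? And when can the true correlation be recovered?

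Fitting a model to most of the cells of a table is an established idea. \citet{Shane2001} proposed least trimmed chi-squared estimators. \citet{Hubert1997} and \citet{Terbeck1998} studied the outlying cells that log-linear and additive models can tolerate. \citet{Rudas1994} split a table into a model component and an unrestricted remainder. The closest result is due to \citet[Theorem~4]{Kim2026}, who proves posterior consistency under sparse contamination for general models on a finite set. That theorem assumes that every wrong parameter leaves fewer than about half as many cells uncontaminated as the true one. It concerns independent observations and gives no rate.

As in error correction \citep{Candes2005}, all such methods depend on how many cells two different model tables can share. To our knowledge this has not been determined for the polychoric model. The model is not log-linear, and once cells are contaminated its thresholds can no longer be read from the margins.

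We make three contributions. First, we give explicit families of contamination patterns under which all parameters are identified at every level $\varepsilon<1$ (Theorem~\ref{thm:sep}). One family contains all three geometries of \citet{Wei2026}, in both parametrizations. Second, for each family we give one survey-weighted estimator with the minimax error rate, and a refit with a design-based normal limit centered at the true parameter (Theorems~\ref{thm:rate} and~\ref{thm:clt}). Third, we show that the largest fraction of cells that can be corrected tends to $1/2$ as the number of categories grows, whether or not the thresholds are known (Theorems~\ref{thm:half} and~\ref{thm:lower}). We also exhibit a point at which the conflict between concordant and discordant contamination becomes real.

\section{Methodology}

\subsection{The polychoric model}

Let $K\ge4$. Write $P_\rho$ and $\phi_\rho$ for the standard bivariate normal law with correlation $\rho\in(-1,1)$ and its density. In the \emph{classical parametrization}, $\psi$ consists of $\rho$ and the thresholds $a_1<\dots<a_{K-1}$ and $b_1<\dots<b_{K-1}$. The cell probabilities are
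\[
\pi_{ij}(\psi)=P_\rho(I_i\times J_j),\qquad I_i=(a_{i-1},a_i],\quad J_j=(b_{j-1},b_j],
\]
with $a_0=b_0=-\infty$ and $a_K=b_K=\infty$. In the \emph{fixed-threshold parametrization} used by \citet{Wei2026}, the cut-points are given and $\psi=(\theta_1,\theta_2,\sigma_1,\sigma_2,\rho)$ holds the latent means, scales and correlation. Standardizing the cut-points maps this model into the classical one, injectively and with injective derivative.

The parameter ranges over a compact set $\Psi$ with nonempty interior, so all cell probabilities are at least some $\pi_{\min}>0$. We index cells by $c$, take square roots of tables entrywise, and write $\|\cdot\|$ for the Euclidean norm. Primes mark a second parameter point and dots mark derivatives.

A sample is drawn from $N$ units with responses $Y_1,\dots,Y_N$. Let $w_k$ be the inverse inclusion probability of unit $k$. The weighted frequencies are
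\[
\hat p_c=\frac{\sum_{k\text{ sampled}}w_k\,\mathbb I(Y_k=c)}{\sum_{k\text{ sampled}}w_k}.
\]
If the sample is empty, $\hat p$ is an arbitrary probability table.

\subsection{Trimmed minimum divergence estimation}

A \emph{pattern} is a nonempty set of cells. Given a family $\cS$ of patterns, let $\cH(\cS)$ be the set of nonnegative tables supported on some $S\in\cS$. The \emph{trimmed MHDE} is any measurable choice of
\begin{equation}\label{eq:est}
(\tilde\lambda,\tilde\psi,\tilde h)\in\argmin_{\lambda\ge0,\ \psi\in\Psi,\ h\in\cH(\cS)}
\bigl\|\sqrt{\hat p}-\sqrt{\lambda\pi(\psi)+h}\bigr\|.
\end{equation}
After minimizing over $h$, the squared criterion is
\[
\min_{S\in\cS}\Bigl\{\sum_{c\notin S}\bigl(\sqrt{\hat p_c}-\sqrt{\lambda\pi_c(\psi)}\bigr)^2
+\sum_{c\in S}\bigl(\sqrt{\lambda\pi_c(\psi)}-\sqrt{\hat p_c}\bigr)_+^2\Bigr\}.
\]
Excess mass is thus free on one pattern, which the data select. The estimator uses neither the contamination level nor a tuning constant.

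\subsection{Refitted variant}

Let $n$ be the nominal sample size and put $t_n=n^{-1/2}\log n$. Write $\tilde g=\tilde\lambda\pi(\tilde\psi)+\tilde h$, and flag the cells
\[
\hat S=\Bigl\{c:\sqrt{\tilde g_c}-\sqrt{\tilde\lambda\pi_c(\tilde\psi)}>t_n\Bigr\}.
\]
The \emph{refit} $(\hat\lambda,\hat\psi)$ minimizes $\sum_{c\notin\hat S}(\sqrt{\hat p_c}-\sqrt{\lambda\pi_c(\psi)})^2$ over $\lambda\ge0$ and $\psi\in\Psi$.

\subsection{Identification theory}

If $\lambda\pi(\psi)+h=\lambda'\pi(\psi')+h'$, then $\lambda\pi(\psi)-\lambda'\pi(\psi')$ is positive only on the support of $h'$ and negative only on that of $h$. We rule this out together with its infinitesimal version.

\begin{definition}
Let $\lambda,\lambda'>0$. A \emph{contrast} is either a difference $\lambda\pi(\psi)-\lambda'\pi(\psi')$ with $(\lambda,\psi)\ne(\lambda',\psi')$, or a derivative of $\lambda\pi(\psi)$ in a nonzero direction of $(\lambda,\psi)$. A family $\cS$ is \emph{separating} if, for all $S,S'\in\cS$, no contrast has all its positive cells in $S$ and all its negative cells in $S'$.
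\end{definition}

\begin{theorem}[Separating families]\label{thm:sep}\leavevmode
\begin{enumerate}
\item[(a)] For any fixed thresholds, every contrast has at most $4K-2$ zero cells. Hence the family of all patterns of $s$ cells is separating whenever $2s<K^2-4K+2$.
\item[(b)] For any fixed thresholds and $K\ge5$, the single pattern formed by both diagonals is separating.
\item[(c)] In both parametrizations, the family of the four $m\times m$ corner blocks is separating if $K\ge2m+1$. The single pattern formed by their union is separating if $K\ge2m+4$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $f_\psi$ be the latent density. The function $\log(\lambda f_\psi)$ is a quadratic polynomial on $\mathbb R^2$, and its six coefficients are smooth coordinates for $(\lambda,\psi)$. The entries of a contrast are therefore the cell integrals of a function that has the sign of a nonzero polynomial $q$ of degree at most two. Here $q$ is the difference or the derivative of $\log(\lambda f_\psi)$.

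If an entry is zero, $q$ takes both signs in the interior of that cell. This persists under small perturbations of $q$. We may thus assume that $\{q=0\}$ is an ellipse, or a hyperbola whose asymptotes are not parallel to the axes. We may also assume that it avoids the grid vertices and crosses the grid lines transversally. It meets each of the $2K-2$ grid lines at most twice. Removing these points leaves at most $4K-4$ arcs of an ellipse, or at most $4K-2$ arcs of a hyperbola. Each arc lies in one cell, and every zero cell contains an arc. This proves the bound. A contrast supported on $S\cup S'$ has at least $K^2-2s$ zero cells, which gives the second claim.

(b) For $K\ge6$ there are at least $K^2-2K>4K-2$ cells off the diagonals. For $K=5$ there are $16$, and none is a corner cell. A hyperbola has at most $15$ bounded arcs, and its unbounded arcs lie in corner cells, so it cannot meet all $16$. An ellipse has at most $16$ arcs. If it met all these cells, it would meet no others, and they would be connected through common edges. But they form four separate components.

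Part (c) is proved in Appendix~\ref{app:corner}.
\end{proof}

\subsection{Asymptotic theory}

\begin{assumption}[Contamination model]\label{as:cont}
The superpopulation cell distribution is $g=\lambda_0\pi(\psi_0)+h$. Here $\psi_0\in\Psi$, the table $h\ge0$ has total mass $\varepsilon<1$, and $\lambda_0=1-\varepsilon$.
\end{assumption}

\begin{assumption}[Design]\label{as:design}
The population units, including their design variables, are independent and identically distributed, and $Y_k\sim g$. The design may depend on the whole population. The joint inclusion probability of any two units is at most the product of their inclusion probabilities.
\end{assumption}

Assumption~\ref{as:design} covers informative Poisson sampling and stratified simple random sampling. It does not require bounded weights. Define
\[
\tau=\min_{S\in\cS}\sum_{c\notin S}h_c,\qquad
\Delta=\|\sqrt{\hat p}-\sqrt g\|,\qquad
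n_{\mathrm{eff}}=\frac{N^2}{\max_c\sum_{k=1}^NE(w_k\mid Y_k=c)}.
\]
The \emph{off-pattern mass} $\tau$ never exceeds $\varepsilon$, and it is zero when $h\in\cH(\cS)$. Under simple random sampling $n_{\mathrm{eff}}=n$. Unless stated otherwise, constants $C$ depend only on the model, $\Psi$ and $\cS$.

Put $F(\lambda,\psi)=\sqrt{\lambda\pi(\psi)}$ and
$d_{S,S'}(v)^2=\sum_{c\notin S}(v_c)_+^2+\sum_{c\notin S'}(v_c)_-^2$.

\begin{lemma}[Stability]\label{lem:stab}
If $\cS$ is separating, then for all $S,S'\in\cS$, $\lambda,\lambda'\ge0$ and $\psi,\psi'\in\Psi$,
\[
|\sqrt{\lambda'}-\sqrt\lambda|+\sqrt\lambda\,\|\psi'-\psi\|\le C\,d_{S,S'}\{F(\lambda',\psi')-F(\lambda,\psi)\}.
\]
\end{lemma}

\begin{proof}
Since $\pi(\psi)$ is itself a contrast, neither $S$ nor $S'$ is the whole table. A cell outside $S$ settles the case $\lambda=0$, so by homogeneity we take $\lambda=1$.

Suppose that the ratio of $d_{S,S'}$ to the left side tends to zero along a sequence. A cell outside $S$ shows that $\lambda'$ stays bounded, and a cell outside $S'$ shows that it stays away from zero. Pass to a convergent subsequence. In the limit $d_{S,S'}=0$, so separation gives $\lambda'=1$ and $\psi'=\psi$ there. Now divide $F(\lambda',\psi')-F(1,\psi)$ by the left side. Along a further subsequence this converges to a derivative $v$ of $F$ in a nonzero direction, with $d_{S,S'}(v)=0$. The entries of $v$ have the signs of a contrast, which contradicts separation.
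\end{proof}

\begin{theorem}[Finite-sample error]\label{thm:rate}
Let $\cS$ be separating and let Assumption~\ref{as:cont} hold. For every realization of the sample,
\begin{equation}\label{eq:rate}
\|\tilde\psi-\psi_0\|\le C\Bigl(\frac{\tau}{1-\varepsilon}+\frac{\Delta}{\sqrt{1-\varepsilon}}\Bigr).
\end{equation}
The refit satisfies the same bound with $\Delta+t_n$ in place of $\Delta$. Under Assumption~\ref{as:design}, $E\Delta^2\le4K^2/n_{\mathrm{eff}}$.
\end{theorem}

\begin{proof}
Let $S$ attain $\tau$, and put $g_S=\lambda_0\pi(\psi_0)+h\mathbb I_S$. Then
\[
\|\sqrt{\hat p}-\sqrt{g_S}\|\le\eta:=\Delta+\frac{\tau}{2\sqrt{\lambda_0\pi_{\min}}}.
\]
The table $g_S$ is feasible in \eqref{eq:est}. Hence $\|\sqrt{\hat p}-\sqrt{\tilde g}\|\le\eta$ and $\|\sqrt{\tilde g}-\sqrt{g_S}\|\le2\eta$.

Let $S'\in\cS$ contain the support of $\tilde h$, and let $v=F(\tilde\lambda,\tilde\psi)-F(\lambda_0,\psi_0)$. Off $S$ we have $v\le\sqrt{\tilde g}-\sqrt{g_S}$, and off $S'$ the reverse inequality holds. Thus $d_{S,S'}(v)\le2\eta$, and Lemma~\ref{lem:stab} gives
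\begin{equation}\label{eq:both}
|\tilde\lambda^{1/2}-\lambda_0^{1/2}|+\lambda_0^{1/2}\|\tilde\psi-\psi_0\|\le C\eta.
\end{equation}
This proves \eqref{eq:rate}.

The square root of the refit criterion at $(\tilde\lambda,\tilde\psi)$ is at most $\eta+Kt_n$. Since $\hat S\subset S'$, Lemma~\ref{lem:stab} for the pair $(S',S')$ gives $\tilde\lambda^{1/2}\|\hat\psi-\tilde\psi\|\le C(\eta+t_n)$. By \eqref{eq:both} and the boundedness of $\Psi$, we may replace $\tilde\lambda$ by $\lambda_0$ in this inequality.

Finally, let $\bar p_c=N^{-1}\sum_{k\text{ sampled}}w_k\mathbb I(Y_k=c)$, which has mean $g_c$. Conditioning on the population gives
\[
\operatorname{Var}(\bar p_c)\le\frac{g_c}{N}+\frac1{N^2}\sum_kE\{(w_k-1)\mathbb I(Y_k=c)\}\le\frac{g_c}{n_{\mathrm{eff}}}.
\]
Since $(\sqrt{\bar p_c}-\sqrt{g_c})^2\le(\bar p_c-g_c)^2/g_c$, we get $E\|\sqrt{\bar p}-\sqrt g\|^2\le K^2/n_{\mathrm{eff}}$. Normalizing $\sqrt{\bar p}$ to unit length at most doubles its distance from $\sqrt g$.
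\end{proof}

\begin{theorem}[Asymptotic normality at the true parameter]\label{thm:clt}
Let $\cS$ be separating, and let Assumption~\ref{as:cont} hold with $\tau=0$ and $\psi_0$ interior to $\Psi$. Suppose that $\sqrt n(\hat p-g)\Rightarrow N(0,V_d)$. Let $S_0$ be the support of $h$, and let $\nabla_c$ be the gradient of $\lambda\pi_c(\psi)$ at $(\lambda_0,\psi_0)$. Put $A=\sum_{c\notin S_0}\nabla_c\nabla_c^\top/g_c$, and let $J$ have columns $\mathbb I(c\notin S_0)\nabla_c/g_c$. Then $\Pr(\hat S=S_0)\to1$ and
\[
\sqrt n\,\{(\hat\lambda,\hat\psi)-(\lambda_0,\psi_0)\}\Rightarrow N(0,A^{-1}JV_dJ^\top A^{-1}).
\]
If $\varepsilon=0$, then $\hat\psi$ is the ordinary MHDE with probability tending to one.
\end{theorem}

\begin{proof}
By the preceding proof, the residual that defines $\hat S$ equals $\sqrt{g_c}-\sqrt{\lambda_0\pi_c(\psi_0)}+O_p(n^{-1/2})$. Hence $\Pr(\hat S=S_0)\to1$.

Choose $S\in\cS$ containing $S_0$. On the event $\hat S=S_0$, Lemma~\ref{lem:stab} for $(S,S)$ shows that the refit is within $O_p(n^{-1/2})$ of the truth. Separation also shows that $A$ is nonsingular. The refit solves
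\[
\sum_{c\notin S_0}\Bigl[\{\hat p_c/(\lambda\pi_c)\}^{1/2}-1\Bigr]\nabla(\lambda\pi_c)=0.
\]
Since $g_c=\lambda_0\pi_c(\psi_0)$ off $S_0$, a Taylor expansion shows that its error is $A^{-1}J(\hat p-g)+o_p(n^{-1/2})$.

When $\hat S$ is empty, minimizing over $\lambda$ leaves the criterion $1-(\sum_c\sqrt{\hat p_c\pi_c(\psi)})^2$. Its minimizers are those of the Hellinger distance.
\end{proof}

\begin{remark}[Efficiency]
Under independent sampling $V_d=\operatorname{diag}(g)-gg^\top$. Since $Jg=\lambda_0Ae_1$, with $e_1$ the first coordinate vector, the covariance becomes $A^{-1}-\lambda_0^2e_1e_1^\top$. Its $\psi$-block is the inverse of the information in the conditional likelihood of the cells outside $S_0$. This is the efficiency bound for an analyst who knows $S_0$ but not the contaminating masses.
\end{remark}

\begin{remark}[Comparison with smooth disparities]
Maximum likelihood, MHDE, MNEDE and the E-estimator solve $\sum_c R(\hat p_c/\pi_c-1)\nabla\pi_c=0$, where the residual adjustment function $R(x)$ has the sign of $x$ \citep{Lindsay1994,Welz2026}. If $h$ sits on one corner cell $c$, the population version of the left side at $\psi_0$ is $\{R(\varepsilon/\pi_c-\varepsilon)-R(-\varepsilon)\}\nabla\pi_c\ne0$. All four are therefore inconsistent for an interior $\psi_0$ at every $\varepsilon\in(0,1)$.
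\end{remark}

The conic argument of Theorem~\ref{thm:sep}(a) is not available for unknown thresholds, because the two tables then use different grids. The next theorem shows that the same fraction of cells can nevertheless be corrected. It also allows some contamination of every cell.

Let $\cH_{s,r}$ consist of the sums of a nonnegative table with at most $s$ nonzero cells and $r$ nonnegative tables of rank at most one. A rank-one table describes a class of respondents who answer the two items independently, with arbitrary unknown category preferences.

\begin{theorem}[Half of the table with unknown thresholds]\label{thm:half}
For every $r\ge0$ there are constants $C_r,\gamma_r>0$, depending only on $r$, such that the following statements hold in the classical parametrization whenever $s\le K^2/2-C_rK^{2-\gamma_r}$.
\begin{enumerate}
\item[(a)] If $\lambda\pi(\psi)+h=\lambda'\pi(\psi')+h'$ with $\lambda,\lambda'>0$ and $h,h'\in\cH_{s,r}$, then $\rho=\rho'$. The thresholds are unrestricted.
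\item[(b)] Let Assumption~\ref{as:cont} hold with $h\in\cH_{s,r}$ and $\rho_0\ne0$, and let $\hat p\to g$ in probability. Then the estimator \eqref{eq:est} computed over $\cH_{s,r}$ is consistent for $\rho_0$.
\item[(c)] If $r=0$, then for Lebesgue almost every $\psi_0$ the bound \eqref{eq:rate} holds for $|\tilde\rho-\rho_0|$. The constant may depend on $\psi_0$, but not on $h$ or $\varepsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:half}. Our last theorem gives the matching limits.

\begin{theorem}[Limits of recovery]\label{thm:lower}
Consider $n$ independent observations from $g$, in either parametrization.
\begin{enumerate}
\item[(a)] Let $\cS$ be nonempty and $0\le\tau_0\le\varepsilon<1$. Over all $g$ with level $\varepsilon$ and off-pattern mass at most $\tau_0$, every estimator $\check\rho$ satisfies
\[
\sup E|\check\rho-\rho_0|\ge C^{-1}\min\Bigl\{1,\ \frac{\tau_0}{1-\varepsilon}+\frac1{\sqrt{n(1-\varepsilon)}}\Bigr\}.
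\]
\item[(b)] If contamination of level at most $\varepsilon$ may occupy any $\lfloor K^2/2\rfloor$ cells, then $\sup E|\check\rho-\rho_0|\ge\varepsilon/C$ for every estimator and every $n$.
\item[(c)] Let $K=2m+1$, and let the standardized thresholds be symmetric about zero. For each $\rho>0$ there is a table with two explanations. It has correlation $\rho$ with contamination on the two discordant $m\times m$ corner blocks, or correlation $-\rho$ with contamination on the two concordant ones. Both levels are $O(\rho)$ as $\rho\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the standard two-point method for contamination models, as in \citet{Chen2018}. Fix an interior point $\psi_0$, and let $\pi^t$ be the table obtained by adding a small $t\ge0$ to its correlation.

(a) Let $e$ be the point mass at a cell of some pattern. The squared Hellinger distance between $\lambda_0\pi^0+\varepsilon e$ and $\lambda_0\pi^t+\varepsilon e$ is at most $C\lambda_0t^2$. Le Cam's lemma gives a lower bound of order $\min\{1,(n\lambda_0)^{-1/2}\}$.

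Next let $v=\sum_c(\pi^t_c-\pi^0_c)_+\le Ct$. Choose $t$ of order $\min(1,\tau_0/\lambda_0)$ so that $\lambda_0v\le\tau_0$. The table $\lambda_0\max(\pi^0,\pi^t)+(\varepsilon-\lambda_0v)e$ is admissible for both correlations, so the risk is at least $t/2$.

(b) Let $\mu=1+O(t)$ be a median of the ratios $\pi_c^0/\pi_c^t$. The table $\max(\pi^0,\mu\pi^t)$ exceeds each of its two arguments in at most $\lfloor K^2/2\rfloor$ cells, with total excess $O(t)$. Normalize it and take $t=\varepsilon/C$.

(c) The function $\phi_\rho(x,y)-\phi_{-\rho}(x,y)$ is odd in each variable and has the sign of $xy$. The difference of the two tables is therefore zero on the middle row and column, positive on the concordant blocks, and negative on the discordant blocks. Normalize their entrywise maximum.
\end{proof}

\section{Application: the corner contamination design}

\citet{Wei2026} take $K=5$ and place the contamination on one corner cell and its three neighbors. The corner is $(5,5)$, $(1,1)$ or $(1,5)$. Let $\cS$ consist of the four $2\times2$ corner blocks. This family is separating by Theorem~\ref{thm:sep}(c), and $\tau=0$ in all six of their scenarios. Computing \eqref{eq:est} takes four fits, one for each corner.

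Their design is Poisson sampling with a lognormal size measure $M$, so that $w_k=\max\{1,\sum_jM_j/(nM_k)\}$. Hence $Ew_k=O(N/n)$, and $n_{\mathrm{eff}}^{-1}=O(n^{-1})$ for fixed $g$. Suppose that each unit is contaminated independently with probability $\varepsilon$. Theorem~\ref{thm:rate} then gives mean squared error $O(1/n)$ for the same estimator in every scenario and at every $\varepsilon<1$. The conclusion holds with fixed or with estimated thresholds.

The conflict between concordant and discordant contamination in that design therefore disappears in large samples. By Theorem~\ref{thm:lower}(c), it becomes unavoidable once either pair of opposite blocks may be filled. Table~\ref{tab} lists the corresponding numbers for common response scales.

\begin{table}[htbp]
\centering
\caption{Contamination that can and cannot be removed.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Number of categories $K$ & 5 & 7 & 9 & 11\\
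\midrule
Removable cells in any position, fixed thresholds & 3 & 11 & 23 & 39\\
Removable corner block, either parametrization & $2\times2$ & $3\times3$ & $4\times4$ & $5\times5$\\
Cells that defeat every estimator, symmetric thresholds & 8 & 18 & 32 & 50\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

A polychoric table holds enough redundancy to separate the latent correlation from concentrated contamination, however heavy that contamination is. For a separating family, the minimax error has order $\tau/(1-\varepsilon)+\{n(1-\varepsilon)\}^{-1/2}$, capped at one. A single estimator attains this without knowing the pattern, $\tau$ or $\varepsilon$, and the survey design enters its bound only through $n_{\mathrm{eff}}$. In both parametrizations, the correctable fraction of cells tends to one half.

Some limitations remain. The constants in Theorem~\ref{thm:half} are not explicit, so that theorem gives no guarantee for any particular small $K$. For small $K$, random responding is controlled only through $\tau$. The exact correctable number of cells for fixed thresholds is determined only to within $2K$. Finally, the constant in Theorem~\ref{thm:rate} can be large when some cells are very rare, and we have not compared the estimators numerically at moderate sample sizes.

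\appendix
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:sep}(c): corner blocks}\label{app:corner}

It suffices to treat the classical parametrization. Let $D$ be a contrast that violates the claim. There are two possibilities:
\begin{itemize}
\item $D$ vanishes outside two corner blocks. If these are distinct, it is nonnegative on one and nonpositive on the other.
\item $K\ge2m+4$ and $D$ vanishes outside the four blocks.
\end{itemize}
Call a row or column \emph{clean} if $D$ vanishes on it. Rows and columns $m+1,\dots,K-m$ are clean.

For a function $Q$ of $(\lambda,\psi)$, let $\delta Q$ denote its difference or its directional derivative, according to the type of $D$. Thus $D=\delta(\lambda\pi)$. We show that $\delta$ annihilates $\lambda$, $\rho$ and all thresholds, which is a contradiction.

\paragraph{Step 1: reduction to $\rho<0$.}
The table $D$ vanishes on some $2\times2$ subtable. For blocks at $(1,1)$ and $(K,K)$, take rows $m,m+1$ and columns $m+1,m+2$. For the other opposite pair, take the mirror image. In all remaining cases there are two clean rows or two clean columns.

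Up to factors depending on one variable, $\phi_\rho(x,y)$ equals $\exp\{\rho xy/(1-\rho^2)\}$. The log odds ratio of every $2\times2$ subtable therefore has the sign of $\rho$. If $D$ is a difference, $\rho$ and $\rho'$ thus have the same sign. If both are zero, the two tables have rank one and share a row and a column, so $D=0$.

If $D$ is a derivative at $\rho=0$, then
\[
D_{ij}/(\lambda\pi_{ij})=r_i+s_j+\bar x_i\bar y_j\,\delta\rho
\]
for some $r_i$ and $s_j$. Here $\bar x_i$ and $\bar y_j$ are the strictly increasing conditional means of the latent variables. The $2\times2$ subtable gives $\delta\rho=0$, and a clean row and column then give $D=0$. In both cases the margins show that $\delta$ annihilates $\lambda$ and the thresholds.

We may now assume $\rho\ne0$. Our hypotheses are preserved by transposing the table and by reversing its rows or its columns. Each reversal changes the sign of the correlation. Since $K-m\ge3$, we can arrange that the correlations are negative and that one of the following holds:
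\begin{enumerate}
\item[(A)] columns $1,2,3$ are clean;
\item[(B)] columns $m+1,\dots,m+4$ are clean, and $m+4<K$;
\item[(C)] $D$ is supported on two opposite blocks, with opposite signs.
\end{enumerate}

\paragraph{Step 2: a convex transform.}
Fix $i\in\{m,m+1\}$ and let $(Z_1,Z_2)\sim P_\rho$. The function
\[
p(y)=\Pr(Z_1\le a_i\mid Z_2=y)=\Phi(\alpha+\beta y),\qquad
\alpha=\frac{a_i}{\sqrt{1-\rho^2}},\quad\beta=\frac{-\rho}{\sqrt{1-\rho^2}},
\]
is strictly increasing. For $u\in[0,1]$ put $L(u)=\lambda E\{u-p(Z_2)\}_+$ and $W=\delta L$. With $z=\Phi^{-1}(u)$,
\[
\dot L(u)=\lambda\Phi\Bigl(\frac{z-\alpha}\beta\Bigr),\qquad
\ddot L(u)=\frac{\lambda}{\beta\phi(z)}\,\phi\Bigl(\frac{z-\alpha}\beta\Bigr).
\]
For both types of contrast, $W$ is continuously differentiable on $[0,1]$. On $(0,1)$, $\ddot W(u)$ has the sign of
\[
q(z)=\delta\bigl\{\log(\lambda/\beta)-(z-\alpha)^2/(2\beta^2)\bigr\},
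\]
a polynomial of degree at most two. If $q\equiv0$, then $\delta\lambda=\delta\rho=\delta a_i=0$. The boundary values are
\begin{equation}\label{eq:bd}
W(0)=\dot W(0)=0,\qquad W(1)=\sum_{k>i}\sum_jD_{kj},\qquad\dot W(1)=\sum_{k,j}D_{kj}.
\end{equation}

For $1\le j<K$ let $M_j=\lambda\Pr(Z_2\le b_j)$ and $G_j=\lambda\Pr(Z_1\le a_i,Z_2\le b_j)$. Then
\[
L(u)\ge\lambda E[\{u-p(Z_2)\}\mathbb I(Z_2\le b_j)]=uM_j-G_j,
\]
with equality at $u=p(b_j)$. It follows that there is $u_j\in(0,1)$ with
\begin{equation}\label{eq:node}
W(u_j)=u_j\,\delta M_j-\delta G_j.
\end{equation}
For a difference, $W(u)-u\,\delta M_j+\delta G_j$ is nonpositive at $p(b_j)$ and nonnegative at $p'(b_j')$, and we take a zero between these points. For a derivative, take $u_j=p(b_j)$. At this fixed $u$, the nonnegative function $L(u)-uM_j+G_j$ of the parameters is at a minimum, so its derivative vanishes.

If column $j$ is clean and $1<j<K$, then $\delta M_{j-1}=\delta M_j$, $\delta G_{j-1}=\delta G_j$ and
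\begin{equation}\label{eq:order}
u_{j-1}<u_j.
\end{equation}
This is clear for a derivative. For a difference, the ratio $(G_j-G_{j-1})/(M_j-M_{j-1})$ is the same at both parameter points. It lies strictly between $p(b_{j-1})$ and $p(b_j)$, and also strictly between $p'(b'_{j-1})$ and $p'(b'_j)$. It therefore separates $u_{j-1}$ from $u_j$.

\paragraph{Step 3: the polynomial $q$ vanishes.}
In case (A), \eqref{eq:bd}--\eqref{eq:order} show that $W$ vanishes at $0<u_1<u_2<u_3$ and that $\dot W(0)=0$. By Rolle's theorem $\ddot W$ has three zeros, so $q\equiv0$. In case (B), $W$ agrees with an affine function at the five points $u_m<\dots<u_{m+4}$, with the same conclusion.

In case (C), replace $D$ by $-D$ if necessary. The block in the first $m$ columns then has sum $v_1\ge0$, and the other block has sum $-v_2\le0$. One block lies in rows $1,\dots,i$ and the other in the remaining rows. Let $V(u)=W(u)-u\,\delta M_m+\delta G_m$. Then
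\[
V(u_m)=V(u_{m+1})=0,\qquad\dot V(0)=-v_1,\qquad\dot V(1)=-v_2.
\]
Apply the mean value theorem on $[0,u_m]$, $[u_m,u_{m+1}]$ and $[u_{m+1},1]$.

If the first block lies in the rows beyond $i$, then $V(0)=V(1)=0$. At five increasing points $\dot V$ takes the values
\[
-v_1,\quad0,\quad0,\quad0,\quad-v_2.
\]
Otherwise $V(0)=v_1$ and $V(1)=-v_2$, and the five values are
\[
-v_1,\quad-\frac{v_1}{u_m},\quad0,\quad-\frac{v_2}{1-u_{m+1}},\quad-v_2.
\]
In each list the four increments alternate weakly in sign. Hence $q$ alternates weakly in sign at four increasing points. Its third divided difference at these points is zero, and it is a sum of four terms of one sign. All four values are thus zero, and $q\equiv0$.

\paragraph{Step 4: the remaining thresholds.}
Using both choices of $i$, we have $\delta\lambda=\delta\rho=\delta a_m=\delta a_{m+1}=0$. Since row $m+1$ is clean, $\delta$ annihilates $\lambda P_\rho\{I_{m+1}\times(-\infty,b_j]\}$. This quantity has a positive derivative in $b_j$, so $\delta b_j=0$ for every $j$. The clean column $m+1$ gives $\delta a_k=0$ for every $k$ in the same way. \qed

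\section{Proof of Theorem~\ref{thm:half}: unknown thresholds}\label{app:half}

The theorem follows from a statement about subtables of bounded size.

\begin{proposition}\label{prop:rigid}
For every $R\ge0$ there is an integer $t=t(R)$ with the following property. Let $\lambda>0$, $\lambda'\ge0$ and $\rho\ne0$. Let $(I_i)$, $(I_i')$, $(J_j)$ and $(J_j')$ be increasing sequences, each consisting of $t$ disjoint bounded intervals of positive length. Suppose that the matrix
\[
\bigl(\lambda P_\rho(I_i\times J_j)-\lambda'P_{\rho'}(I_i'\times J_j')\bigr)_{i,j\le t}
\]
has rank at most $R$. Then $\lambda=\lambda'$, $\rho=\rho'$, and $I_i=I_i'$ for some $i$.
\end{proposition}

We show that sufficiently many coincidences force a functional equation, and then solve that equation. This general strategy comes from incidence geometry; see \citet{Elekes2012}.

\subsection{From finitely many cells to analytic families}

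Let $\cP\subset\mathbb R^{4+R}$ be the open set of points $p=(x_0,x_1,x_0',x_1',u)$ with $x_0<x_1$, $x_0'<x_1'$, $u\in\mathbb R^R$, and $x_k\ne-x_l'$ for all $k,l$. For $p$ and $q=(y_0,y_1,y_0',y_1',v)$ in $\cP$, define
\[
\Gamma(p,q)=\lambda P_\rho\{(x_0,x_1)\times(y_0,y_1)\}-\lambda'P_{\rho'}\{(x_0',x_1')\times(y_0',y_1')\}-u^\top v.
\]
This function is analytic and symmetric in $p$ and $q$. For $B\subset\cP$ let
\[
Z(B)=\{p\in\cP:\Gamma(p,q)=0\text{ for all }q\in B\}.
\]

We use the following facts about the Pfaffian closure of the real field; see \citet{vdD1998} for the terminology. It is an o-minimal structure. It defines every smooth function on an open box whose partial derivatives are smooth definable functions of the variables and of the function itself \citep{Speissegger1999}. It also has analytic cell decomposition \citep{Lion2000}. Consequently, every set in a definable family is a union of a uniformly bounded number of definable \emph{pieces}. Each piece is a point or is analytically diffeomorphic to an open cube.

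The functions $\exp$ and $\Phi$ are definable. So is the bivariate normal distribution function, jointly in $(x,y,\rho)$. Indeed, its partial derivatives are $\phi(x)\Phi\{(y-\rho x)/\sqrt{1-\rho^2}\}$, the symmetric expression, and $\phi_\rho(x,y)$. Thus $\Gamma$ is definable jointly in $p$, $q$ and $(\lambda,\lambda',\rho,\rho')$.

\begin{lemma}\label{lem:pieces}
There is $M=M(R)$ such that, for all $(\lambda,\lambda',\rho,\rho')$ and all $B\subset\cP$, the set $Z(B)$ is a union of at most $M$ pieces.
\end{lemma}

\begin{proof}
For sets $B$ of size at most $k$, cell decomposition gives a bound $M_k$. It therefore suffices to find a subset of $B$ of bounded size with the same zero set.

For $d=4+R,\dots,0,-1$ we construct $B_d\subset B$, of size bounded in terms of $R$, such that $Z(B_d)\setminus Z(B)$ lies in a definable set of dimension at most $d$. Dimension $-1$ means that the set is empty. Start with $B_{4+R}=\emptyset$.

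Given $B_d$, decompose $Z(B_d)$ into at most $M_{|B_d|}$ pieces. A piece of dimension greater than $d$ has a dense subset in $Z(B)$, so it lies in $Z(B)$ by continuity. For every piece not contained in $Z(B)$, choose $q\in B$ such that $\Gamma(\cdot,q)$ is not identically zero on it. By analyticity, its zeros on that piece form a set of dimension at most $d-1$. Adding the chosen points to $B_d$ gives $B_{d-1}$. At the end $Z(B_{-1})=Z(B)$.
\end{proof}

\subsection{Independence of exponentials}

Fix two open intervals. Let $\cA$ be the algebra of finite sums of products $a(x)b(y)$ of real analytic functions on them. We use the following theorem of \citet{Ax1971}. If analytic functions $f_1,\dots,f_k$ of one variable are linearly independent over $\mathbb Q$ modulo constants, then the field generated by the $f_i$ and the $e^{f_i}$ has transcendence degree at least $k+1$ over $\mathbb R$.

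\begin{lemma}\label{lem:exp}
If $f_1,\dots,f_k\in\cA$ have distinct mixed derivatives $\partial_x\partial_yf_i$, then the $e^{f_i}$ are linearly independent over $\cA$.
\end{lemma}

\begin{proof}
Otherwise take a shortest linear relation over the fraction field of $\cA$. After relabeling and dividing by its first term, it reads $1+\sum_{i\ge2}c_ie^{f_i-f_1}=0$ with $c_2\ne0$. Differentiation in $x$ or in $y$ gives a shorter relation, so each summand is constant. Hence $f=f_2-f_1$ satisfies $e^f=U/V$ for some nonzero $U,V\in\cA$.

The finitely many functions of $x$ that occur in $f$, $U$ and $V$ generate a field $E$ of finite transcendence degree. For all but countably many $y$ we have $V(\cdot,y)\not\equiv0$, and then $f(\cdot,y)$ and $e^{f(\cdot,y)}$ belong to $E$.

Since $\partial_x\partial_yf\not\equiv0$, the function $\partial_xf(x_0,\cdot)$ is nonconstant for some $x_0$. It takes uncountably many values. We can thus choose arbitrarily many such $y$ at which its values are linearly independent over $\mathbb Q$. The corresponding functions $f(\cdot,y)$ are linearly independent over $\mathbb Q$ modulo constants. This contradicts Ax's theorem.
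\end{proof}

\subsection{Proof of Proposition~\ref{prop:rigid}}

Take $t=M+5$, with $M$ from Lemma~\ref{lem:pieces}. Write the matrix as $(u_i^\top v_j)$ with $u_i,v_j\in\mathbb R^R$. Attach to row $i$ the endpoints of $I_i$ and $I_i'$ together with $u_i$, and treat the columns likewise. Each of the four sums $x_k+x_l'$ increases strictly with $i$. At most four rows, and likewise four columns, therefore fall outside $\cP$. The others form sets $B_1,B_2\subset\cP$ of more than $M$ points each, with $\Gamma=0$ on $B_1\times B_2$.

We have $B_1\subset Z(B_2)$ and $B_2\subset Z(Z(B_2))$, and $\Gamma$ vanishes on the product of these larger sets. By Lemma~\ref{lem:pieces}, two points of $B_1$ lie in one piece of $Z(B_2)$. Join them by an analytic arc in that piece. All four endpoint coordinates are nonconstant on the arc. Join two points of $B_2$ by an arc in $Z(Z(B_2))$ in the same way. Restrict to subarcs on which none of the eight endpoint derivatives vanishes. Differentiating $\Gamma=0$ once along each arc gives
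\begin{equation}\label{eq:fe}
\sum_{k,l\in\{0,1\}}(-1)^{k+l}\bigl\{\lambda\phi_\rho(x_k,y_l)\dot x_k\dot y_l-\lambda'\phi_{\rho'}(x_k',y_l')\dot x_k'\dot y_l'\bigr\}=\dot u^\top\dot v.
\end{equation}

Fix $(k,l)$, and parametrize the subarcs by $x=x_k$ and $y=y_l$. Each term on the left has the form $\pm\lambda_*\phi_{\rho_*}\{\xi(x),\eta(y)\}\dot\xi\dot\eta$, where the star stands for either parameter point. This is an element of $\cA$ times $e^{\kappa_*\xi\eta}$, with $\kappa_*=\rho_*/(1-\rho_*^2)$. The right side belongs to $\cA$. Two exponents with the same mixed derivative differ by a function $a(x)+b(y)$, whose exponential lies in $\cA$. By Lemma~\ref{lem:exp}, the terms with
\[
\kappa_*\dot\xi(x)\dot\eta(y)\equiv\rho/(1-\rho^2)\ne0
\]
must therefore sum to zero on their own.

In each of these terms $\xi$ and $\eta$ are affine. The term is thus a constant multiple of a Gaussian density in $(x,y)$, and the identity extends to $\mathbb R^2$ by analyticity. Distinct Gaussian densities are linearly independent \citep{Yakowitz1968}. Hence those among these terms that are proportional to $\phi_\rho(x,y)$ sum to zero.

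For such a term, the affine map $(\xi,\eta)$ carries $P_\rho$ to $P_{\rho_*}$. Since the margins are standard, $\xi=\pm x$ and $\eta=\pm y$, and $\rho_*/\rho$ is the product of the two signs. Among the unprimed terms this leaves the term $(k,l)$ itself, and possibly the term $(1-k,1-l)$ with $(\xi,\eta)=(-x,-y)$. Both have coefficient $(-1)^{k+l}\lambda$, so they do not cancel. A primed term must therefore occur. The definition of $\cP$ excludes the minus signs for that term. Thus $\rho'=\rho$, $x_k\in\{x_0',x_1'\}$ and $y_l\in\{y_0',y_1'\}$.

This holds for all $(k,l)$. Hence $x_k=x_k'$ and $y_l=y_l'$ on the subarcs, and by analyticity on the whole arcs. In particular $I_i=I_i'$ for the two rows that were joined. The coefficients of $\phi_\rho(x,y)$ now add up to a nonzero multiple of $\lambda-\lambda'$, so $\lambda=\lambda'$. \qed

\subsection{Completion of the proof}

Let $t=t(2r)$ and $\gamma_r=1/(3t+2)$. By \citet{Kovari1954}, a set of cells that contains no $\ell\times\ell$ subtable has size $O(K^{2-1/\ell})$, with a constant depending only on $\ell$. Take $\ell=3t+2$ and choose $C_r$ accordingly. The complement $\Omega$ of any two sets of at most $s$ cells then contains a $3t\times3t$ subtable that avoids the first and last rows and columns.

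\paragraph{(a)} If $\rho\ne\rho'$, we may assume $\rho\ne0$. Off the two sparse supports, $\lambda\pi(\psi)-\lambda'\pi(\psi')$ agrees with a matrix of rank at most $2r$. This contradicts Proposition~\ref{prop:rigid}.

\paragraph{(b)} The set $\cH_{s,r}$ is closed, and $\|\sqrt{\tilde g}-\sqrt g\|\le2\Delta$. Along any sequence with $\Delta\to0$, the minimizers are therefore bounded. Every limit point satisfies $\lambda'\pi(\psi')+h'=g$ with $\lambda'\ge0$ and $h'\in\cH_{s,r}$. Proposition~\ref{prop:rigid} gives $\rho'=\rho_0$.

\paragraph{(c)} Call a $t\times t$ subtable $T$ \emph{spaced} if its rows are interior and pairwise nonadjacent, and likewise its columns. The entries of $\lambda\pi$ on $T$ form an analytic function $\Pi_T$ of $\lambda$, $\rho$ and $4t$ distinct thresholds. The rank of its derivative does not depend on $\lambda>0$, and it is maximal outside a null set.

Fix $\psi_0$ with $\rho_0\ne0$ at which all these ranks are maximal. Near the point corresponding to $(1,\psi_0)$, each $\Pi_T$ has constant rank. By Proposition~\ref{prop:rigid}, $\rho$ is constant on its fibers there. The constant rank theorem gives, in a neighborhood of that point,
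\begin{equation}\label{eq:local}
|\rho'-\rho_0|\le C\|\Pi_T(\lambda',\psi')-\Pi_T(1,\psi_0)\|.
\end{equation}

We claim that for every $\Omega$ as above, all $\lambda'\ge0$ and all $\psi'\in\Psi$,
\begin{equation}\label{eq:global}
|\rho'-\rho_0|\le C\,\bigl\|\{F(\lambda',\psi')-F(1,\psi_0)\}\mathbb I_\Omega\bigr\|.
\end{equation}
Otherwise the ratio of the norm to the left side tends to zero along a sequence. The norm then tends to zero, and a subsequence converges to a point $(\lambda'',\psi'')$ whose table agrees with $\pi(\psi_0)$ on $\Omega$. Proposition~\ref{prop:rigid} gives $\lambda''=1$ and $\rho''=\rho_0$. It also shows that fewer than $t$ rows of the $3t\times3t$ subtable have different intervals under $\psi''$ and $\psi_0$. By symmetry the same holds for the columns. The remaining rows and columns contain a spaced subtable $T$. For this $T$, \eqref{eq:local} eventually applies along the subsequence, which is a contradiction.

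By homogeneity, \eqref{eq:global} can replace Lemma~\ref{lem:stab} in the derivation of \eqref{eq:rate}, with $|\tilde\rho-\rho_0|$ on the left. \qed

\end{document}
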